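# An elementary proof of the weak-coupling decoherence asymptotics for quasilinear quantum stochastic systems with distinct eigenfrequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is concerned with open quantum systems whose variables obey an associative multiplication table with a real symmetric constant term. Assuming that this term is positive definite and that the isolated system has pairwise different eigenfrequencies, Vladimirov and Petersen found the weak-coupling asymptotics of the decoherence rates. We prove their theorem from a trace identity and one determinant estimate, without using perturbation theory, and improve the remainder from $o(\epsilon^2)$ to $O(\epsilon^4)$. Short proofs are also given for their mean square bounds (for vacuum fields) and their limit of the invariant mean (for a damped zero mode). Finally, we show that the two assumptions above leave only one noncommutative system, the qubit, and make their sufficient stability condition necessary.

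**Key words.** Quasilinear quantum stochastic differential equation, decoherence, Lyapunov exponent, weak coupling, characteristic polynomial.

## 1. Introduction

The variables of an isolated finite-level quantum system oscillate, and so do the commutators between their values at different times. Contact with an environment can damp these commutators, and the damping rate indicates how long the system stays quantum. If the environment consists of bosonic fields described by the Hudson–Parthasarathy calculus [6], the variables satisfy a quasilinear quantum stochastic differential equation (QSDE) [4, 9]. For vacuum fields, the averaged commutators are then governed by the spectrum of the drift matrix.

Vladimirov and Petersen [11] developed this approach to decoherence after treating oscillators in [10]. We regard their Theorem 6.1, with its stability corollary, Theorem 6.2, as the main result of [11]. It expands the eigenvalues of the drift matrix in the coupling strength $\epsilon$, provided that a structure matrix $\alpha$ is positive definite and the eigenfrequencies are pairwise different. The proof there has three stages: an index calculation diagonalises the isolated dynamics, Gershgorin's theorem separates the eigenvalues, and the theory of differentiable eigenvalues [7] supplies the expansion.

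The first-order formula for a simple eigenvalue is classical. Its proofs rest on algebraic functions, contour integrals, rescaled Gershgorin discs or the implicit function theorem; see [13] and the survey [5]. The shortest ones known to us apply the implicit function theorem to the characteristic polynomial and then compute its two partial derivatives [1, Proposition 3.1], [15]. These yield smooth eigenvalue branches, which the theorem in question does not assert.

The present paper reduces the proof to two observations. First, the constant term of a commutator is zero, which diagonalises the isolated dynamics. Second, the characteristic polynomial is $O(\epsilon^4)$ at each predicted eigenvalue, so that its nearest root obeys the required expansion. No eigenvalue is differentiated, and neither continuity of roots nor a root-counting theorem is invoked. The only general results used are the spectral theorem for Hermitian matrices and the factorisation of complex polynomials.

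The individual devices are old. The second-order smallness of the off-diagonal terms of a determinant is used in [15]. Bounding the distance to the nearest eigenvalue by a determinant is the idea behind the spectral variation bounds of Ostrowski and Elsner [3]. The quotient which ends our argument is the Weierstrass correction from polynomial root finding. Our contribution is to combine these into a complete proof, along with the short proofs of the companion results and the determination of the scope of the theorem.

The paper is organised as follows. Sections 2 and 3 specify the variables and their dynamics. Section 4, which is not needed later, treats the mean square decay rate. Sections 5 and 6 contain the proof of the main theorem. Section 7 deals with the invariant mean. Section 8 identifies the systems to which the main theorem applies. Section 9 makes concluding remarks.

## 2. The algebra of system variables

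Let $X=(X_k)_{1\le k\le n}$, with $n\ge1$, be a column of self-adjoint variables satisfying

$$
X_jX_k=\alpha_{jk}+\sum_{\ell=1}^n\beta_{jk\ell}X_\ell . \tag{2.1}
$$

Here, $\alpha=(\alpha_{jk})$ is real symmetric, and each matrix $\beta_\ell=(\beta_{jk\ell})_{j,k}$ is Hermitian.

Throughout, the table (2.1) is assumed to be associative. That is, it turns the complex vector space $\mathfrak A$ with the formal basis $1,X_1,\dots,X_n$ into an associative algebra. Comparing coefficients in $(X_jX_k)X_s=X_j(X_kX_s)$ shows that this is exactly the standing assumption [11, (2.13), (2.14)]. Our algebraic calculations take place in $\mathfrak A$, so the operators themselves need not be linearly independent.

With $\theta_{jk\ell}:=\operatorname{Im}\beta_{jk\ell}$, it follows from (2.1) that

$$
[X_j,X_k]=2i\sum_{\ell=1}^n\theta_{jk\ell}X_\ell . \tag{2.2}
$$

Let $\phi(c+u^{\rm T}X):=c$ denote the constant term of an element of $\mathfrak A$. This functional acts entrywise on matrices. By (2.1) and (2.2),

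$$
\phi(XX^{\rm T})=\alpha,\qquad \phi([\xi,\eta])=0,\qquad \xi,\eta\in\mathfrak A. \tag{2.3}
$$

We write $\Theta_\ell:=\operatorname{Im}\beta_\ell$ and $\Theta\diamond u:=[\,\Theta_1u\ \cdots\ \Theta_nu\,]$. A bullet in a subscript marks a running index, and $\delta_k$ is the $k$th standard basis vector.

## 3. Open system dynamics

The system has a Hamiltonian $H=E^{\rm T}X$ and coupling operators $L=MX+N$, where $E\in\mathbb R^n$, $M\in\mathbb R^{m\times n}$, $N\in\mathbb R^m$ and $m$ is even. It is driven by a quantum Wiener process $W$ with the Ito table

$$
{\rm d}W{\rm d}W^{\rm T}=\Omega\,{\rm d}t,\qquad \Omega=I_m+iJ,\qquad J=\begin{bmatrix}0&I_{m/2}\\-I_{m/2}&0\end{bmatrix}.
$$

The model under study [4], [9, Theorem 3.1] is the QSDE

$$
{\rm d}X=(AX+b)\,{\rm d}t+\sum_{p=1}^mK_pX\,{\rm d}W_p, \tag{3.1}
$$

where $K_p:=2\Theta\diamond(M^{\rm T}\delta_p)$, $A:=A_0+\widetilde A$, and

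$$
A_0:=2\Theta\diamond E,\qquad b:=2\sum_{\ell=1}^n\Theta_\ell M^{\rm T}JM\alpha_{\bullet\ell}, \tag{3.2}
$$

$$
\widetilde A:=2\Theta\diamond(M^{\rm T}JN)+2\sum_{\ell=1}^n\Theta_\ell M^{\rm T}\big(M\theta_{\ell\bullet\bullet}+JM\operatorname{Re}\beta_{\ell\bullet\bullet}\big). \tag{3.3}
$$

These formulas serve here as definitions. In view of (2.2), the matrix $A_0$ describes the isolated dynamics:

$$
i[H,X]=A_0X. \tag{3.4}
$$

Weak coupling means that $(M,N)=\epsilon(\mathsf M,\mathsf N)$ with fixed $\mathsf M,\mathsf N$ and a small $\epsilon>0$. Since $\widetilde A$ and $b$ are homogeneous of degree two in $(M,N)$, the drift coefficients become

$$
A_\epsilon=A_0+\epsilon^2\mathsf A,\qquad b_\epsilon=\epsilon^2\mathsf b, \tag{3.5}
$$

where $\mathsf A,\mathsf b$ are the values of $\widetilde A,b$ at $(\mathsf M,\mathsf N)$. Sections 5–7 use only (2.3), (3.4) and (3.5).

For a linear operator $F$ on a finite-dimensional space, $\sigma(F)$ denotes the largest real part of its eigenvalues, taken after complexification if the space is real. By Gelfand's formula, $\sigma(F)=\lim_{t\to+\infty}t^{-1}\ln\|{\rm e}^{tF}\|$. The operator is Hurwitz if $\sigma(F)<0$.

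## 4. Mean square decay of two-point commutators

The fundamental solution $\mathcal E(t,s)$ of (3.1) is defined by

$$
{\rm d}_t\mathcal E=\Big(A\,{\rm d}t+\sum_{p=1}^mK_p\,{\rm d}W_p\Big)\mathcal E,\qquad \mathcal E(s,s)=I_n .
$$

Its entries are self-adjoint and commute with the future increments of $W$. Its relevance to decoherence comes from the relation $[X(t),X(s)^{\rm T}]=2i\mathcal E(t,s)\sum_\ell\Theta_\ell X_\ell(s)$ for $t\ge s$; see [9]. Let $\mathbf E$ denote the expectation, and put

$$
\Lambda(Z):=AZ+ZA^{\rm T}+\sum_{p,r=1}^m\Omega_{pr}K_pZK_r^{\rm T}.
$$

This is the operator $\Lambda$ of [11], written in terms of the columns $K_pX$ of the dispersion matrix. It preserves the real space $\mathbb H_n$ of Hermitian matrices.

**Theorem 4.1.** *Suppose the fields are in the vacuum state. Then, for all $s,t\ge0$ and $Z\in\mathbb C^{n\times n}$, the matrix $\mathcal E=\mathcal E(s+t,s)$ satisfies*

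$$
\mathbf E(\mathcal EZ\mathcal E^{\rm T})={\rm e}^{t\Lambda}(Z). \tag{4.1}
$$

*Furthermore, $Q(t):=\sum_{j,k}\mathbf E(\mathcal E_{jk}^2)$ obeys*

$$
2\sigma(A)\le\lim_{t\to+\infty}\frac1t\ln Q(t)=\sigma(\Lambda|_{\mathbb H_n}). \tag{4.2}
$$

*Proof.* By the quantum Ito formula, $\mathcal E$ and $\mathcal EZ\mathcal E^{\rm T}$ have the drifts $A\mathcal E$ and $\Lambda(\mathcal EZ\mathcal E^{\rm T})$. Stochastic integrals have zero vacuum mean, which gives $\mathbf E\mathcal E={\rm e}^{tA}$ and (4.1). Since variances are nonnegative, $Q(t)\ge\|{\rm e}^{tA}\|_{\rm F}^2$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. This yields the inequality in (4.2) once the limit is known to exist.

For $w,z\in\mathbb C^n$ and $\eta:=w^*\mathcal Ez$, (4.1) gives $w^*{\rm e}^{t\Lambda}(zz^*)w=\mathbf E(\eta\eta^\dagger)\ge0$. Thus ${\rm e}^{t\Lambda}$ preserves the order on $\mathbb H_n$. Applying it to $-I_n\preccurlyeq Z\preccurlyeq I_n$ shows that its norm on $\mathbb H_n$, induced by the spectral norm, equals $\|{\rm e}^{t\Lambda}(I_n)\|$. This number lies between $Q(t)/n$ and $Q(t)$, because $Q(t)=\operatorname{Tr}{\rm e}^{t\Lambda}(I_n)$. Gelfand's formula completes the proof. ∎

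The choice $Z=\delta_j\delta_k^{\rm T}$ in (4.1) gives [11, Theorem 4.1], while (4.2) is [11, Theorem 4.2] with the upper bound turned into an equality. The positivity argument is the standard one for classical equations with state-dependent noise; compare [14].

## 5. Oscillatory modes of the isolated system

The next lemma contains [11, Theorem 5.1]. The proof is the usual invariance of a trace form under commutators.

**Lemma 5.1.** *Suppose $\alpha\succ0$. Then the real matrix $S:=\alpha^{-1/2}A_0\sqrt\alpha$ is antisymmetric.*

*Proof.* By (3.4) and the product rule for commutators,

$$
i[H,XX^{\rm T}]=A_0XX^{\rm T}+XX^{\rm T}A_0^{\rm T}.
$$

Taking constant terms by (2.3) gives $0=A_0\alpha+\alpha A_0^{\rm T}$. Multiply this by $\alpha^{-1/2}$ on both sides. ∎

Hence there is a unitary matrix $V=[\,v_1\ \cdots\ v_n\,]$ with $Sv_k=i\omega_kv_k$, where the *eigenfrequencies* $\omega_k$ are real. With $\Sigma:=\sqrt\alpha V$, (3.5) takes the form

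$$
\Sigma^{-1}A_\epsilon\Sigma=D+\epsilon^2C,\qquad D:=\operatorname{diag}(i\omega_k),\qquad C:=\Sigma^{-1}\mathsf A\Sigma. \tag{5.1}
$$

The diagonal entries of $C$ are

$$
\nu_k:=v_k^*\alpha^{-1/2}\mathsf A\sqrt\alpha\,v_k,\qquad k=1,\dots,n. \tag{5.2}
$$

## 6. Decoherence rates under weak coupling

We can now prove the main theorem, which is [11, Theorem 6.1] with a sharper remainder.

**Theorem 6.1.** *Suppose $\alpha\succ0$ and the eigenfrequencies $\omega_1,\dots,\omega_n$ are pairwise different. Then, for all sufficiently small $\epsilon$, the matrix $A_\epsilon$ has $n$ different eigenvalues, which can be numbered so that*

$$
\lambda_k(\epsilon)=i\omega_k+\epsilon^2\nu_k+O(\epsilon^4),\qquad\text{as }\epsilon\to0+. \tag{6.1}
$$

*Proof.* Put $z_k:=i\omega_k+\epsilon^2\nu_k$ and $\chi(z):=\det(zI_n-A_\epsilon)$. By (5.1), $\chi(z_k)$ is the determinant of $z_kI_n-D-\epsilon^2C$. This matrix has bounded entries, its off-diagonal entries are $O(\epsilon^2)$, and its $k$th diagonal entry is zero. In the expansion of the determinant, the identity permutation therefore contributes zero, while every other permutation picks at least two off-diagonal entries. Hence

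$$
\chi(z_k)=O(\epsilon^4).
$$

Let $\lambda_k$ be a root of $\chi$ nearest to $z_k$. Since $|\chi(z_k)|$ is the product of the distances from $z_k$ to the $n$ roots, $|z_k-\lambda_k|^n\le|\chi(z_k)|$, and so $\lambda_k\to i\omega_k$. These limits are different. For small $\epsilon$, the numbers $\lambda_1,\dots,\lambda_n$ are thus different too, and so are all the roots of $\chi$. Consequently,

$$
z_k-\lambda_k=\frac{\chi(z_k)}{\prod_{j\ne k}(z_k-\lambda_j)}=O(\epsilon^4),
$$

because the denominator tends to $\prod_{j\ne k}i(\omega_k-\omega_j)\ne0$. ∎

The real parts of (6.1) give the Lyapunov exponent and the stability conditions of [11, Theorem 6.2].

**Corollary 6.2.** *Under the assumptions of Theorem 6.1,*

$$
\sigma(A_\epsilon)=\epsilon^2\max_{1\le k\le n}\operatorname{Re}\nu_k+O(\epsilon^4).
$$

*Therefore, $A_\epsilon$ is Hurwitz for all small $\epsilon>0$ if*

$$
\operatorname{Re}\nu_k<0,\qquad k=1,\dots,n, \tag{6.2}
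$$

*and only if $\operatorname{Re}\nu_k\le0$ for all $k$.* ∎

## 7. The invariant mean under weak coupling

For vacuum fields and a Hurwitz matrix $A_\epsilon$, the mean of $X$ converges to $\mu_\epsilon:=-A_\epsilon^{-1}b_\epsilon$. Its limit as $\epsilon\to0+$ is found in [11, Theorem 7.1] from a smooth family of eigenvectors. It is enough to rescale one linear equation, a device familiar from Lidskii's method [8].

**Theorem 7.1.** *In addition to the assumptions of Theorem 6.1, suppose $\omega_k=0$ and $\nu_k\ne0$ for some $k$. Then $A_\epsilon$ is nonsingular for all small $\epsilon>0$, and*

$$
\mu_\epsilon=-\frac1{\nu_k}\sqrt\alpha\,v_kv_k^*\alpha^{-1/2}\mathsf b+O(\epsilon^2). \tag{7.1}
$$

*Proof.* In terms of $y:=\Sigma^{-1}\mu$ and $g:=\Sigma^{-1}\mathsf b$, the equation $A_\epsilon\mu=-b_\epsilon$ reads $(D+\epsilon^2C)y=-\epsilon^2g$. Divide its $k$th row by $\epsilon^2$. The resulting system is affine in $\epsilon^2$, and at $\epsilon=0$ it becomes

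$$
i\omega_jy_j=0\quad(j\ne k),\qquad (Cy)_k=-g_k .
$$

This has the unique solution $y=-g_k\delta_k/\nu_k$. By Cramer's rule, the solution for small $\epsilon$ is also unique and differs from this one by $O(\epsilon^2)$. It remains to substitute $\Sigma\delta_k=\sqrt\alpha\,v_k$ and $g_k=v_k^*\alpha^{-1/2}\mathsf b$. ∎

The vector $v_k$ spans the kernel of the real matrix $S$ and can be taken real, which gives the form of (7.1) stated in [11].

## 8. Reduction to the Pauli matrices

As noted in [12], conservation of energy makes $A_0$ singular. The spectral projections of $H$ are conserved as well, and this severely restricts the systems with different eigenfrequencies. To see this, we use the standard fact that a finite-dimensional $C^*$-algebra is $*$-isomorphic to a direct sum of full matrix algebras [2, Theorem III.1.1]. The preceding sections do not depend on this one.

**Theorem 8.1.** *Under the assumptions of Theorem 6.1, one of the following holds:*

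1. *$n=1$ and $A_\epsilon=0$;*
2. *$n=3$, and an isomorphism of $\mathfrak A$ onto $\mathbb C^{2\times2}$ takes $X$ to $R(\sigma_1,\sigma_2,\sigma_3)^{\rm T}$, where $\sigma_k$ are the Pauli matrices and $R$ is a real nonsingular matrix.*

*In both cases, (6.2) is necessary and sufficient for $A_\epsilon$ to be Hurwitz for all small $\epsilon>0$.*

*Proof.* Since $\alpha$ and $\beta_\ell$ are Hermitian, the rule $X_k^\dagger=X_k$ defines an involution on $\mathfrak A$. For $\xi=c+u^{\rm T}X$, we have $\phi(\xi^\dagger\xi)=|c|^2+u^*\alpha u$, so that $\phi(\xi^\dagger\eta)$ is an inner product. Left multiplication is a faithful $*$-representation of $\mathfrak A$ on this inner product space. Hence $\mathfrak A\cong\bigoplus_p\mathbb C^{d_p\times d_p}$.

Diagonalising $H$ in each block exhibits $\sum_pd_p$ linearly independent elements which commute with $H$. By (3.4), the elements commuting with $H$ form a space of dimension $1+\dim\ker A_0\le2$. Thus $\sum_pd_p\le2$, whereas $\sum_pd_p^2=n+1\ge2$. This leaves two possibilities:

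- If $\mathfrak A\cong\mathbb C\oplus\mathbb C$, then $n=1$ and $\Theta_1=0$. Here $A_\epsilon=0$ and $\nu_1=0$, so both (6.2) and stability fail.
- If $\mathfrak A\cong\mathbb C^{2\times2}$, then $\phi$ vanishes on commutators and equals $\frac12\operatorname{Tr}$. The $X_k$ are therefore a basis of the traceless Hermitian matrices, as claimed.

Consider the second case. Passing to the variables $R^{-1}X$ replaces $A_\epsilon$ in (3.2), (3.3) by $R^{-1}A_\epsilon R$, and by (6.1) it preserves the $\nu_k$. So let $X_k=\sigma_k$. Then $\alpha=I_3$, $\operatorname{Re}\beta=0$, and $\theta_{jk\ell}$ is the Levi-Civita symbol. Contracting the two such symbols in (3.3) gives

$$
A_\epsilon v=2(E+\epsilon^2\mathsf M^{\rm T}J\mathsf N)\times v-2\epsilon^2\big(\|\mathsf M\|_{\rm F}^2I_3-\mathsf M^{\rm T}\mathsf M\big)v. \tag{8.1}
$$

Here $E\ne0$, since the eigenfrequencies are different. We may take $v_3=E/|E|$ and $v_2=\overline{v_1}$. From (5.2) and $\nu_1+\nu_2+\nu_3=\operatorname{Tr}\mathsf A=-4\|\mathsf M\|_{\rm F}^2$, it follows that

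$$
\nu_3=-2\big(\|\mathsf M\|_{\rm F}^2-|\mathsf Mv_3|^2\big),\qquad \operatorname{Re}\nu_1=\operatorname{Re}\nu_2=-\|\mathsf M\|_{\rm F}^2-|\mathsf Mv_3|^2 .
$$

If (6.2) fails, then $|\mathsf Mv_3|=\|\mathsf M\|_{\rm F}$, so every row of $\mathsf M$ is a multiple of $v_3^{\rm T}$. Now (8.1) gives $A_\epsilon v_3=0$ for all $\epsilon$, which proves necessity. Sufficiency is part of Corollary 6.2. ∎

In particular, the assumptions of Theorem 6.1 are never met by the interconnections in [11, Section 9]. Their dimension $n=(n_1+1)(n_2+1)-1$ is at most $3$ only if $n_1=n_2=1$, in which case $n=3$ and the algebra is commutative. This does not affect the QSDE derived there for the interconnection.

## 9. Concluding remarks

For a positive definite matrix $\alpha$ and pairwise different eigenfrequencies, we have obtained the weak-coupling theorem of [11] from the constant term of a commutator identity and the value of the characteristic polynomial at $n$ points. The accompanying mean square bounds and invariant mean limit follow from positivity of expectations and Cramer's rule. Since these two assumptions single out the qubit among noncommutative systems, larger systems with $\alpha\succ0$ call for the perturbation theory of multiple eigenvalues [8], which has not been treated here.

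## References

[1] K. Castillo and I. Zaballa, On a formula of Thompson and McEnteggert for the adjugate matrix, arXiv:2103.13739, 2021.

[2] K. R. Davidson, *C\*-Algebras by Example*, American Mathematical Society, Providence, 1996.

[3] L. Elsner, An optimal bound for the spectral variation of two matrices, *Linear Algebra Appl.*, vol. 71, 1985, pp. 77–80.

[4] L. A. D. Espinosa, Z. Miao, I. R. Petersen, V. Ugrinovskii and M. R. James, Physical realizability and preservation of commutation and anticommutation relations for $n$-level quantum systems, *SIAM J. Control Optim.*, vol. 54, no. 2, 2016, pp. 632–661.

[5] A. Greenbaum, R.-C. Li and M. L. Overton, First-order perturbation theory for eigenvalues and eigenvectors, *SIAM Rev.*, vol. 62, no. 2, 2020, pp. 463–482 (arXiv:1903.00785).

[6] R. L. Hudson and K. R. Parthasarathy, Quantum Ito's formula and stochastic evolutions, *Commun. Math. Phys.*, vol. 93, 1984, pp. 301–323.

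[7] J. R. Magnus, On differentiating eigenvalues and eigenvectors, *Econometric Theory*, vol. 1, no. 2, 1985, pp. 179–191.

[8] J. Moro, J. V. Burke and M. L. Overton, On the Lidskii–Vishik–Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure, *SIAM J. Matrix Anal. Appl.*, vol. 18, no. 4, 1997, pp. 793–817.

[9] I. G. Vladimirov and I. R. Petersen, Moment dynamics and observer design for a class of quasilinear quantum stochastic systems, *SIAM J. Control Optim.*, vol. 60, no. 3, 2022, pp. 1223–1249.

[10] I. G. Vladimirov and I. R. Petersen, Decoherence quantification through commutation relations decay for open quantum harmonic oscillators, arXiv:2208.02534, 2022.

[11] I. G. Vladimirov and I. R. Petersen, Measuring decoherence by commutation relations decay for quasilinear quantum stochastic systems, arXiv:2210.06757, 2022.

[12] I. G. Vladimirov and I. R. Petersen, Decoherence time control by interconnection for finite-level quantum memory systems, *Eur. J. Control*, 2024, 101054 (arXiv:2311.02292).

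[13] J. H. Wilkinson, *The Algebraic Eigenvalue Problem*, Clarendon Press, Oxford, 1965.

[14] W. M. Wonham, Optimal stationary control of a linear system with state-dependent noise, *SIAM J. Control*, vol. 5, no. 3, 1967, pp. 486–500.

[15] An outline for deriving the formula for $d\lambda/d\varepsilon$ on p520, online textbook supplement, https://sites.math.duke.edu/ode-book/files/der-evalue-prob.pdf.
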